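# Learning Stackelberg Equilibria Beyond Two Levels: Inconsistency and Independence from ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Jin, Wang and Xiong showed that a Stackelberg equilibrium of a general-sum game can be learned from noisy rewards up to an error $\mathsf{gap}_\varepsilon+\varepsilon$. The gap is not uniformly small, but it tends to zero in each fixed game, so enough data eventually yields a near-optimal commitment. We show that this is special to hierarchies with two levels. We construct a finite Markov game with three levels of commitment, known transitions and one unknown Bernoulli reward, in which no learner converges to the optimal action for every value of the unknown mean. Convergence for almost every value is possible, but the average regret has no computable rate. With four levels, we construct a finite game whose almost-everywhere learnability is independent of the ZFC axioms. These examples belong to an exact classification: for $k\ge3$, all $k$-level games with finitely many top-level actions are learnable almost everywhere if and only if all $\mathbf\Sigma^1_{k-2}$ sets are Lebesgue measurable.

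## 1 Introduction

Economic policy often passes through a chain of commitments. A government chooses a law, a regulator sets rules under it, and a firm responds to the rules. Each party has its own objective and anticipates those who move later. The solution concept for such a chain is the multi-level Stackelberg equilibrium. When the rewards are unknown, the party at the top must learn its decision from samples.

Bai et al. [2] studied this problem for one leader and one follower. They proved that no fixed sample size suffices in all games, because a near-tie for the follower can matter greatly to the leader. They also gave algorithms with error $\mathsf{gap}_\varepsilon+\varepsilon$, where $\mathsf{gap}_\varepsilon$ is the leader's loss against an $\varepsilon$-optimal follower. They asked about more general Markov games, and about which games have a small gap.

Their guarantee is useful because the gap vanishes with $\varepsilon$ in each game. One might expect longer chains to need only a more elaborate gap. We show that no such gap exists, and determine which weaker guarantees survive at each depth. Our contributions are as follows.

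- As a warm-up, we observe that the gap vanishes in every two-level game with compact action sets. We then show that in *linear bandit games* with $k\ge3$ levels, the set of parameters for which a given action is optimal can be any $\mathbf\Sigma^1_{k-2}$ set (Section 3).
- We realize the effective versions of these sets in *finite Markov games* with rational data and one unknown reward. With three levels, this gives a game in which every learner, for some parameter value, does no better than a coin flip at infinitely many sample sizes (Section 4).
- We characterize *almost-everywhere learnability* at every depth, and give a single finite four-level game for which ZFC does not decide it (Section 5).

The table records whether each guarantee holds for all games with finitely many top-level actions.

| Levels | Uniform rate | Convergence in every game | Convergence almost everywhere |
|---|---|---|---|
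| 1 | yes | yes | yes |
| 2 | no [2] | yes | yes |
| 3 | no | **no** | **yes** |
| 4 | no | no | **independent of ZFC** |
| 5 or more | no | no | **equiconsistent with an inaccessible cardinal** |

### 1.1 Related work

**Learning Stackelberg equilibria.** The closest work is [2]. Later papers treat robust equilibria [6], Markov games [19], omniscient followers [18] and decentralized learners [5]. These models have two levels, and their lower bounds concern worst-case performance at a given sample size. We know of no earlier Stackelberg game in which the rewards can be estimated uniformly but a choice between two actions cannot be learned in the limit.

**Expressive power of hierarchies.** Jeroslow [8] encoded alternating Boolean quantifiers in multi-level linear programs. We use the upper levels in the same way for real quantifiers. Bolte et al. [4] showed that smooth bilevel programs express arbitrary semicontinuous objectives, and the bottom level of our warm-up uses this idea. Our finite games borrow two further ideas. Ummels and Wojtczak [17] simulate counter machines by equilibrium constraints in stochastic games. Apt and Plotkin [1] show that unbounded nondeterminism makes nontermination $\Sigma^1_1$-complete. Our simulation must also read real inputs and use only strict inequalities.

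**Topological and logical obstacles to learning.** Cover [20] and Dembo and Peres [21] studied which hypotheses can be tested in the limit. The category argument in Theorem 4 belongs to that line of work. Prikry and Sudderth [13] studied measurability of the value of zero-sum games with Borel payoffs. Ben-David et al. [3] gave a learning problem whose learnability is independent of ZFC, through the cardinality of the continuum. Our example is a finite game, and its independence comes from measurability of the equilibrium.

## 2 Preliminaries

**Multi-level games.** A $k$-level game has known compact metric action spaces $X_1,\dots,X_k$ and an unknown mean reward function
$$\mu:X_1\times\dots\times X_k\to[0,1]^k .$$
Each $\mu_j$ is 1-Lipschitz. Any other known Lipschitz constant can be absorbed into the metrics. Players act in the order $1,\dots,k$, and each sees the earlier actions.

Ties are broken pessimistically. Put $V_k=\mu$. For $j=k,\dots,2$, consider the vectors $w=V_j(x_1,\dots,x_{j-1},x)\in\mathbb R^j$ with $x\in X_j$. Take the one that lexicographically maximizes
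$$(w_j,-w_{j-1},\dots,-w_1),\tag{1}$$
and delete its last coordinate to obtain $V_{j-1}(x_1,\dots,x_{j-1})$.

The game is *well posed* if all these maxima exist. For $j=k$ they exist by compactness. We write $\phi_0=V_1$, and call a maximizer of $\phi_0$ a Stackelberg action. For $k=2$ this is the definition in [2].

**Learning with bandit feedback.** A learner makes $n$ adaptive queries of action profiles. A query $x$ returns a fresh random vector in $[0,1]^k$ with mean $\mu(x)$. The learner then outputs $\hat a_n\in X_1$ and incurs regret
$$\mathrm{Reg}_n=\sup_a\phi_0(a)-\mathbb E\,\phi_0(\hat a_n).$$
It may be randomized, may know $n$, and need not be computable. It is *consistent* on a game if $\mathrm{Reg}_n\to0$.

A *family* consists of well-posed games indexed by $\theta\in[0,1]$, on common action spaces with $X_1$ finite, such that $\theta\mapsto\mu^\theta(x)$ is Borel for every $x$. The learner knows the family but not $\theta$. The family is *learnable almost everywhere* if some learner is consistent for all $\theta$ outside a Lebesgue null set.

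**Projective sets.** A set $A\subseteq[0,1]^p$ is *analytic* if it is the projection of a $G_\delta$ subset of $[0,1]^{p+1}$. It is *effectively analytic* if there is a computable sequence of open rational boxes $U_i\subseteq\mathbb R^p$, possibly empty, and finite strings $\sigma_i$ over $\mathbb N$ such that, for $v\in[0,1]^p$,
$$v\in A\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \forall i:\ \ v\notin U_i\ \text{ or }\ \sigma_i\text{ is not a prefix of }\alpha.\tag{2}$$

Given $A\subseteq[0,1]^p$, define
$$W_p=[0,1]^p\setminus A,\qquad W_j=\{v\in[0,1]^j:(v,x)\notin W_{j+1}\text{ for all }x\in[0,1]\},$$
and let $E(A)=[0,1]\setminus W_1$.

The $\mathbf\Sigma^1_p$ subsets of $[0,1]$ are the sets $E(A)$ with $A$ analytic. The *effective* (lightface) $\Sigma^1_p$ sets are those with $A$ effectively analytic. The class $\mathbf\Sigma^1_p$ is closed under finite unions and intersections, Borel preimages and projections. Its members and their complements lie in $\mathbf\Sigma^1_{p+1}$. Analytic sets are measurable for the completion of every Borel probability measure. See [9, Sections 14, 21 and 37] and [12, Chapter 3].

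## 3 Warm-up: linear bandit games

### 3.1 The gap vanishes with two levels

For $k=2$, let $\mathsf{BR}_\varepsilon(a)$ be the set of $\varepsilon$-optimal responses to $a$. As in [2], put
$$\phi_\varepsilon(a)=\min_{b\in\mathsf{BR}_\varepsilon(a)}\mu_1(a,b),\qquad\mathsf{gap}_\varepsilon=\sup\phi_0-\sup\phi_\varepsilon .$$
The following baseline combines the argument of [2] with compactness. Its proof is in Appendix A.1.

**Proposition 1 (Two levels).** *In every two-level game, $\mathsf{gap}_\varepsilon\to0$ as $\varepsilon\to0$. For any $X_1,X_2$, a single learner is consistent on all two-level games with these action spaces.*

### 3.2 Prescribing the optimal action

We say that a family *realizes* $E\subseteq[0,1]$ if:

- $X_1=\{\mathsf{in},\mathsf{out}\}$, with $\phi_0^\theta(\mathsf{out})=1/2$ and $\phi_0^\theta(\mathsf{in})=1-\mathbf 1_E(\theta)$;
- for every query, the feedback laws under $\theta$ and $\theta'$ are within $|\theta-\theta'|$ in total variation.

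For a learner on such a family, let $p_n(\theta)=\mathbb P_\theta(\hat a_n=\mathsf{out})$. Coupling the queries one at a time gives the first relation below, and the second follows from the definition:
$$|p_n(\theta)-p_n(\theta')|\le n|\theta-\theta'|,\qquad\mathrm{Reg}_n(\theta)=\tfrac12|p_n(\theta)-\mathbf 1_E(\theta)|.\tag{3}$$

In a *linear bandit game* of dimension $d$, every mean reward is a linear function of a known $d$-dimensional feature map. This is the model of [2, Section 5], here with compact action sets and $k$ players.

**Theorem 2 (Realization in linear bandit games).** *For $k\ge3$, every $\mathbf\Sigma^1_{k-2}$ subset of $[0,1]$ is realized by a family of $k$-level linear bandit games of dimension six.*

**Overview of the construction.** Player $k-1$, whom we call the *prover*, either quits or presents a witness that a point lies in an analytic set. Player $k$ is willing to penalize him exactly when the witness is invalid. The penalty can be arbitrarily small, so it has little effect on the prover's own reward. It nevertheless decides whether he quits, which changes the reward of the player above him by one. Each further level adds a quantifier. The proof is in Appendix A.3.

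## 4 Finite Markov games

Theorem 2 places complicated closed sets inside the feature map. We now obtain the same behavior from games given by finite tables of rational numbers.

**Setting.** A *finite Markov game* has finitely many states and actions. Each state is controlled by one player or by chance, and play continues until the episode terminates. Player 1 controls only the initial state, where she chooses $\mathsf{in}$ or $\mathsf{out}$. Players $2,\dots,k$ then commit, in order, to Markov policies $\pi_h(\cdot\mid s)$. As in [2], a policy may randomize and may depend on the step $h$. A query plays one episode and reveals its trajectory.

In our games, the transition graph is acyclic apart from one self-loop of probability $1/2$. Episodes last at most seven steps on average, and each player's return lies in $[0,1]$. All transition probabilities and rewards are known rationals, except for one reward of player $k$, which is $\mathrm{Ber}(\theta)$.

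An episode reaches step $h$ with probability $O(2^{-h})$. Hence expected returns are Lipschitz in the compact metric $\sum_h2^{-h}\max_s\|\pi_h(\cdot\mid s)-\pi'_h(\cdot\mid s)\|_1$, and Section 2 applies.

### 4.1 Description of the construction

The prover's action probabilities at successive steps record successive configurations of a machine. Chance selects a step and a local condition, and player $k$ may object to it. Under pessimistic tie-breaking, the prover avoids an objection only when player $k$ strictly prefers another action. Thus these tests enforce strict inequalities, and cannot even require that a number be copied exactly.

Three devices overcome this restriction:

1. Each stored number is replaced by a lower and an upper bound, which are rounded outward at each step.
2. A bounded positive register must more than double at each step of a guess. This permits guesses of every finite length and excludes infinite ones.
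3. An earlier player's policy is read through the limit superior of its action probabilities. Every policy then encodes exactly one real number, which the prover can certify.

### 4.2 Main results

**Theorem 3 (Realization in finite Markov games).** *For $k\ge3$, every effective $\Sigma^1_{k-2}$ subset of $[0,1]$ is realized by a $k$-level finite Markov game of the above form. The game is well posed for every $\theta$, and can be computed from a program for the sequence in (2).*

**Theorem 4 (Lower bounds with three levels).** *There is a three-level finite Markov game of the above form with the following properties.*

*(a) For every learner, there is a $\theta$ with $\limsup_n\mathrm{Reg}_n(\theta)\ge1/4$.*

*(b) The optimal average regret $R(n)=\inf_{\text{learners}}\int_0^1\mathrm{Reg}_n(\theta)\,d\theta$ tends to zero. However, no computable sequence of rationals tending to zero bounds it from above.*

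The proofs are in Appendix B.

**Implications.** The constant $1/4$ is optimal, since a fair coin attains it. In the lower bound of [2], the hard game changes with $n$. In part (a), one parameter value defeats the learner at infinitely many sample sizes, although the whole model can be estimated at rate $n^{-1/2}$.

Suppose that, for some function $n(\varepsilon,\delta)$, that many samples guaranteed error $g_\varepsilon(\theta)+\varepsilon$ with probability $1-\delta$, where $g_\varepsilon(\theta)\to0$ for each $\theta$. Letting $\varepsilon$ and $\delta$ decrease slowly would give a consistent learner. So the guarantee of [2] does not extend to three levels with any vanishing gap and any sample complexity.

**Scope.** Infinite strategy sets are necessary. If every $X_j$ is finite, backward induction depends only on finitely many comparisons of means. Treating empirical differences below $n^{-1/4}$ as ties recovers them all with probability tending to one.

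Our examples use exact ties, and only $\theta$ is randomized in part (b). They also apply to optimistic tie-breaking, defined by removing the minus signs in (1), at the cost of two extra levels. Immediately above each of the last two players, insert a player with a single action whose reward is one minus that of her predecessor. This reproduces the two tie-breaking decisions used in the proofs.

## 5 Learning almost everywhere

Theorem 4 leaves the possibility of giving up a null set of parameters. The next result says exactly when this suffices.

**Theorem 5 (Classification by depth).** *For each $k\ge3$, the following are equivalent in ZFC:*

1. *Every family of $k$-level games is learnable almost everywhere.*
2. *Every family of $k$-level linear bandit games of dimension six with $|X_1|=2$ is learnable almost everywhere.*
3. *Every $\mathbf\Sigma^1_{k-2}$ subset of $[0,1]$ is Lebesgue measurable.*

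For $k=3$ these statements hold, since analytic sets are measurable. For larger $k$ we use three classical facts.

- **(S1)** Gödel's well-ordering $<_L$ of the constructible binary sequences is an effective $\Sigma^1_2$ relation. Under the axiom $V=L$, which is consistent relative to ZFC, it orders all binary sequences in type $\omega_1$ [7, Chapters 13 and 25].
- **(S2)** Martin's axiom together with $2^{\aleph_0}>\aleph_1$ is consistent relative to ZFC [16]. It implies that every $\mathbf\Sigma^1_2$ set is measurable [10].
- **(S3)** If every $\mathbf\Sigma^1_3$ set is measurable, then $\omega_1$ is inaccessible in $L$ [14]. If ZFC with an inaccessible cardinal is consistent, so is ZFC with all projective sets measurable [15].

By (S3), for every $k\ge5$ the statements in Theorem 5 are equiconsistent over ZFC with an inaccessible cardinal. At four levels, a single finite game already exhibits independence.

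**Theorem 6 (Independence with four levels).** *There is a four-level finite Markov game, of the form in Section 4, such that:*

*(a) Under Martin's axiom and $2^{\aleph_0}>\aleph_1$, it is learnable almost everywhere.*

*(b) Under $V=L$, no learner is consistent throughout any measurable set of parameters of positive measure.*

*Thus, if ZFC is consistent, it neither proves nor refutes that this game is learnable almost everywhere.*

The proofs are in Appendix C.

**Source of the independence.** The learners involved are ordinary statistical procedures. Those built for Theorem 5 evaluate continuous functions of finitely many empirical means. What depends on the axioms is the map from the unknown reward to the Stackelberg action.

## 6 Conclusion

Learning a Stackelberg equilibrium up to a vanishing gap is always possible with two levels and can fail with three. Beyond that, each additional level makes almost-everywhere learnability equivalent to measurability of one more projective class. Our finite examples use time-dependent Markov commitments, and we leave open whether history-dependent commitments give the same classification. It would also be useful to find conditions on the rewards that restore consistency at every depth.

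## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

Fix $a$, and let $b_\varepsilon$ attain $\phi_\varepsilon(a)$. As $\varepsilon\downarrow0$, a subsequence of the $b_\varepsilon$ converges to a point of $\mathsf{BR}_0(a)$. Hence $\phi_\varepsilon(a)\uparrow\phi_0(a)$. Taking the supremum over $a$ gives $\mathsf{gap}_\varepsilon\to0$.

Partition $X_1$ and $X_2$ into finitely many small cells, and repeatedly query one point in each pair of cells. With a number $n(\varepsilon)$ of queries that does not depend on the game, this gives a piecewise constant $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon/8$, with probability at least $1-\varepsilon$.

On this event, the set $\widehat{\mathsf{BR}}(a)$ of $3\varepsilon/4$-optimal responses for $\hat\mu_2$ satisfies
$$\mathsf{BR}_0(a)\subseteq\widehat{\mathsf{BR}}(a)\subseteq\mathsf{BR}_\varepsilon(a).$$
As in [2], choose $\hat a$ to maximize $\min_{b\in\widehat{\mathsf{BR}}(a)}\hat\mu_1(a,b)$. The inclusions give $\phi_0(\hat a)\ge\sup\phi_\varepsilon-\varepsilon/4$. The regret is therefore at most $\mathsf{gap}_\varepsilon+5\varepsilon/4$. Now let $\varepsilon_n\to0$ slowly enough that $n(\varepsilon_n)\le n$ for large $n$. ∎

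### A.2 A lemma on the upper levels

Both constructions use the same upper levels. In both, $\mathsf{out}$ gives the mean rewards $(1/2,0,\dots,0)$ whatever the other players do.

**Lemma A.1.** *Let $p=k-2\ge1$ and $A\subseteq[0,1]^p$. Suppose that the following hold after $\mathsf{in}$.*

1. *The action of each player $j\in\{2,\dots,p\}$ determines a number $v_j\in[0,1]$, and every value is available to her. Put $v_1=\theta$.*
2. *The action of player $k-1$ determines a quitting probability $q$. Each player $j\le p$ has mean reward $q$ if $p-j$ is even, and $1-q$ otherwise.*
3. *For all actions of the earlier players, the maximum (1) for player $k-1$ exists. It has $q=0$ if $v\in A$, and $q=1$ otherwise.*

*Then the game is well posed and $\phi_0(\mathsf{in})=1-\mathbf 1_{E(A)}(\theta)$.*

*Proof.* We show, for $j=p,\dots,1$, that after $\mathsf{in}$ the vector $V_j$ alternates between zero and one and has last coordinate $\mathbf 1_{W_j}(v_1,\dots,v_j)$. For $j=p$ this follows from conditions 2 and 3.

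Suppose it holds for $j+1$. Player $j+1$ then chooses among at most two vectors, so her maximum exists. She obtains one exactly when some $v_{j+1}$ leads into $W_{j+1}$, that is, when $(v_1,\dots,v_j)\notin W_j$. Player $j$ receives the complementary reward, which completes the induction. After $\mathsf{out}$ all rewards are constant, so the maxima exist there too. ∎

### A.3 Proof of Theorem 2

Let $p=k-2$ and write $E=E(A)$, where $A$ is the projection of a $G_\delta$ set $G\subseteq[0,1]^{p+1}$. Write the complement of $G$ as a union of closed sets $F_1,F_2,\dots$. The set
$$C=\big([0,1]^{p+1}\times\{0\}\big)\ \cup\ \bigcup_{i\ge1}\big(F_i\times\{1/i\}\big)$$
is closed.

**Construction.** Each player $j\in\{2,\dots,p\}$ chooses $v_j\in[0,1]$. The prover chooses either $y\in[0,1]$ or an isolated action $\mathsf{quit}$. Player $k$ chooses $(s,z)\in[0,1]^2$.

After $\mathsf{in}$, players $1,\dots,p$ are paid as in Lemma A.1, with $q$ the indicator of $\mathsf{quit}$. If the prover quits, set $(\mu_{k-1},\mu_k)=(1,0)$. Otherwise set
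$$\mu_{k-1}=1-z,\qquad\mu_k=\frac{2+2\theta s-s^2-D}{3},$$
where $D\in[0,1]$ is the sup-norm distance from $(s,v_2,\dots,v_p,y,z)$ to $C$. Observed rewards are independent Bernoulli variables with these means.

The means lie in $[0,1]$ and are uniformly Lipschitz. Only $\mu_k$ depends on $\theta$, with slope at most $2/3$, which gives the total variation condition. Six known features suffice: $\mu_1$, the two alternating rewards, $\mu_{k-1}$, and the two coefficients of the affine map $\theta\mapsto\mu_k$.

**Best responses.** Since $2\theta s-s^2=\theta^2-(s-\theta)^2$, and $z=0$ gives $D=0$, player $k$ is optimal exactly when $s=\theta$ and $(v,y,z)\in C$. Pessimistic tie-breaking selects the largest such $z$. This is zero exactly when $(v,y)\in G$.

The prover thus attains his maximum reward of one by quitting, or by choosing $y$ with $(v,y)\in G$, and in no other way. The second option exists exactly when $v\in A$. When it exists he takes it, because it gives player $p$ zero instead of one. Lemma A.1 completes the proof. ∎

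## Appendix B. Proofs for Section 4

### B.1 Computing with strict inequalities

An *open system* has inputs $x\in[0,1]^p$, registers $y\in[-3,3]^m$, and two formulas $\mathrm{Init}(y)$ and $\mathrm{Step}(x,y,y')$. Each formula is built by conjunction and disjunction from finitely many strict affine inequalities with rational coefficients.

The system *accepts* a sequence $(x_t)_{t\ge0}$ if there are $y_t\in[-3,3]^m$ satisfying $\mathrm{Init}(y_0)$ and $\mathrm{Step}(x_t,y_t,y_{t+1})$ for every $t$.

**Lemma B.1.** *From a description (2) of $A\subseteq[0,1]^p$, one can compute an open system that accepts $(x_t)$ if and only if the coordinatewise limit superior $v=\limsup_tx_t$ lies in $A$.*

*Proof.* We first give a nondeterministic program, and then express its runs by strict inequalities.

**Instructions.** The program has finite control and finitely many counters, with increments, zero tests and decrements of positive counters. These suffice for any computation on integers [11]. Each instruction takes one time step. There are three further features.

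- A *free loop* is a control state with a self-loop that increments a counter. The program leaves it after any finite number of iterations of its choice. This allows it to guess an integer or to wait.
- A real variable $\rho$, initially zero, supports $\rho\leftarrow0$ and $\rho\leftarrow\rho/2\pm1$. The reachable values, which we call *grid numbers*, form a dense subset of $[-2,2]$. Loading a grid number means resetting $\rho$ and applying a string of these updates.
- For each input $j$, a run includes an *envelope*: a strictly decreasing sequence with $u_t^j>x_t^j$ for all $t$. At time $t$ the program may require $\rho<x_t^j$, or require $u_t^j<\rho$.

A failed requirement aborts the run.

**Program.** In round $l=1,2,\dots$, do the following.

1. Guess $\alpha_l\in\mathbb N$ and a nonempty box $B_l=\prod_j(a_j,b_j)$ with grid endpoints.
2. Require that its sides have length at most $1/l$ and, if $l>1$, that $\overline{B_l}\subseteq B_{l-1}$.
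3. Require that there is no $i\le l$ for which $B_l\subseteq U_i$ and $\sigma_i$ is a prefix of $(\alpha_1,\dots,\alpha_l)$.
4. For each $j$, load $a_j$, wait, and require $\rho<x_t^j$. Then load $b_j$, wait, and require $u_t^j<\rho$.

Steps 2 and 3 are terminating counter computations. So a run is infinite exactly when it completes every round.

Suppose a run is infinite. Its boxes shrink to a point $v'$ that lies in all of them. The lower comparisons occur at times tending to infinity, so $v_j\ge v'_j$. Each upper comparison bounds all later values of $x_t^j$, so $v_j\le v'_j$. Hence $v=v'$. If $v\in U_i$ and $\sigma_i$ were a prefix of $\alpha$, step 3 would fail for large $l$. Thus $\alpha$ witnesses $v\in A$.

Conversely, let $\alpha$ witness $v\in A$. Choose boxes containing $v$ that satisfy step 2. Step 3 then always succeeds. Take
$$u_t^j=\sup_{s\ge t}x_s^j+2^{-t},$$
which lies in $(0,2]$ and decreases strictly to $v_j$. Since $a_j<v_j<b_j$, each comparison succeeds after a suitable finite wait. This gives an infinite run.

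**The open system.** Represent a counter with value $c$ by the quantity $2^{-c}$. Every instruction changes each of these quantities, and $\rho$, by a map $w\mapsto\lambda w+\beta$ with $\lambda\ge0$. This includes the identity map for quantities that it leaves alone.

For each quantity $w$, use two registers $w^-,w^+$. Add the envelope registers $u^j$, a register $g$, and a control register. Assign disjoint open rational subintervals of $[-3,3]$ to the control states.

The formula Step is a disjunction over the program's transitions. The term for a transition requires all of the following:

- The old and new control registers lie in the intervals of its source and target.
- For each quantity, $(w^-)'<\lambda w^-+\beta$ and $(w^+)'>\lambda w^++\beta$.
- For each input, $x^j<u^j$ and $(u^j)'<u^j$.
- We have $g>0$. On the self-loop of a free loop, also $g'>2g$.
- The transition's guard holds, if it has one. "Counter zero" is expressed by $w^->1/2$, and "counter positive" by $w^+<1$. The two comparisons are expressed by $\rho^+<x^j$ and $u^j<\rho^-$.

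The formula Init requires the initial control state, and $w^-<w<w^+$ for the initial value of each quantity $w$.

**Every solution gives an infinite run.** Select a satisfied term at each time. Since the control intervals are disjoint, the selected transitions form a path. Execute their updates exactly. By induction, $w^-<w<w^+$ at all times, so every guard used is true of the exact quantities. The registers $u^j$ form envelopes. No free loop lasts forever, since $g$ is positive, at most three, and more than doubles at each iteration. The path is therefore an infinite run.

**If $v\in A$, there is a solution.** Take the run and envelopes constructed above, and put the control register in the appropriate intervals.

For a counter quantity, set $w_t^\pm=(1\pm\eta_t)w_t$, where $\eta_t$ increases strictly within $(0,1/4)$. Its updates have $\beta=0$ and $\lambda>0$, so the update inequalities hold. The guards hold because $w_t=1$ gives $w_t^->3/4$, while $w_t\le1/2$ gives $w_t^+<5/8$.

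The resets of $\rho$ divide time into finite stretches, each containing at most one comparison. On each stretch set $\rho_t^\pm=\rho_t\pm\zeta_t$. Choose $\zeta_t$ positive, strictly increasing, and smaller than both one and the margin of that stretch's comparison, if there is one. The update inequalities hold because $\lambda\le1$ within a stretch and $\lambda=0$ at a reset.

During a free loop with $N$ iterations, let $g$ take the values $3^{-N},\dots,3^{-1},1$. Elsewhere set $g=1$. All registers lie in $[-3,3]$, and all requirements hold. ∎

### B.2 Proof of Theorem 3

Let $p=k-2$ and $E=E(A)$ with $A$ effectively analytic. Take the system from Lemma B.1 and rescale its registers to $[0,1]$. Put Init and Step in conjunctive normal form. Every clause can then be written as
$$\ell_1(z)>0\ \vee\ \cdots\ \vee\ \ell_r(z)>0,\qquad\ell_b(z)=\sum_{c=1}^N\lambda_{bc}z_c,$$
where $z=(1,x,y,y')\in[0,1]^N$ and the $\lambda_{bc}$ are rationals in $[-1,1]$. Put $\lambda_{0c}=0$, so that $\ell_0=0$.

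**Construction.** The states are as follows. All rewards not mentioned are zero.

- *Start*, at step 0. Player 1 chooses $\mathsf{out}$, which pays her $1/2$ and ends the episode, or $\mathsf{in}$, which leads to Gate.
- *Gate*, at step 1. The prover either quits, which pays him one and ends the episode, or continues to First. Player $j\le p$ receives one if he quits and $p-j$ is even, or if he continues and $p-j$ is odd.
- *First*, at step 2. With probability $1/2$, chance selects a uniformly random clause of Init or Step. Otherwise it moves to Wait.
- *Wait*. With probability $1/2$, chance selects a uniformly random clause of Step. Otherwise it stays at Wait.
- *Clause states*. Player $k$ chooses $b\in\{0,\dots,r\}$, and the prover receives one if $b\ne0$. For each $c$, play moves to the reading state of coordinate $c$ with probability $(1+\lambda_{bc})/(2N)$. With the remaining probability it ends.
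- *Reading states*. The state for $(y^i)'$ moves in one step to the state for $y^i$. Every other reading state pays player $k$ zero or one and ends the episode. The constant coordinate pays one, and the coordinate $x^1$ pays $\mathrm{Ber}(\theta)$. Player $j$ chooses the payment at $x^j$ for $2\le j\le p$. The prover chooses it at each $y^i$.

This game has the form described in Section 4. An episode involves at most one $\mathrm{Ber}(\theta)$ draw, which gives the total variation condition.

Let $x_t^j$ and $y_t^i$ be the probabilities of paying one at the corresponding reading states at step $4+t$. Then $x_t^1=\theta$, and the owners of the other states can choose their sequences freely. Put $v_j=\limsup_tx_t^j$. Conditions 1 and 2 of Lemma A.1 hold.

**Response of the last player.** Suppose player 1 chooses $\mathsf{in}$ and the prover quits with probability $q<1$. Each Init clause is reached with positive probability at step 3, and only then. Each Step clause is reached with positive probability at every step $3+t$. These probabilities do not depend on player $k$, who moves at most once in an episode.

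At a clause reached at step $3+t$, her expected reward from action $b$ is
$$\frac1{2N}\Big(\sum_cz_c+\ell_b(z)\Big),\qquad z=(1,x_t,y_t,y_{t+1}).$$
If the clause is true, action 0 is strictly suboptimal. If it is false, action 0 is optimal, and pessimistic tie-breaking selects it.

**Response of the prover.** His expected reward is therefore
$$1-(1-q)\,\mathbb P(\text{the selected clause is false}\mid\text{he continues}).$$
It equals its maximum of one exactly when $q=1$ or $(y_t)$ solves the open system. By Lemma B.1, a solution exists exactly when $v\in A$.

Among his optimal policies, the prover minimizes the reward $q$ of player $p$. This minimum is attained, at $q=0$ if $v\in A$ and at $q=1$ otherwise. Since $q$ also determines all earlier rewards, the maximum (1) exists. This is condition 3 of Lemma A.1, and the theorem follows. ∎

### B.3 Proof of Theorem 4

Effectively enumerate the Turing machines by $e\ge1$, and let $I_e=(2^{-e},2^{1-e})$. If machine $e$ halts on empty input after exactly $T\ge1$ steps, divide $I_e$ into $2^T$ equal intervals and select the interior of every second one. Otherwise select nothing from $I_e$.

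Let $E$ be the union of the selected intervals and $\mathbb Q\cap[0,1]$. It is a union of a computably enumerable list of rational intervals and points, so it is effectively analytic. Realize it by Theorem 3 with $k=3$.

**Part (a).** Choose a machine $e$ that never halts, so that $E\cap I_e=\mathbb Q\cap I_e$. Suppose that $\limsup_n\mathrm{Reg}_n(\theta)<1/4$ throughout $I_e$. By (3), $p_n$ is eventually above $1/2$ at each rational point of $I_e$, and eventually below $1/2$ at each irrational point.

The relatively closed sets
$$K_N=\{\theta\in I_e:p_n(\theta)\le1/2\text{ for all }n\ge N\}$$
contain no rationals, so they are nowhere dense. Together with the countably many rational points, they cover $I_e$. This contradicts the Baire category theorem.

**Part (b).** Theorem 5, whose proof does not use the present result, and dominated convergence give $R(n)\to0$.

Suppose machine $e$ halts after $T\ge n$ steps, and put $h=2^{-e-T}$. Pair adjacent intervals in the subdivision of $I_e$. For almost every $\theta$ in the left interval of a pair, exactly one of $\theta$ and $\theta+h$ lies in $E$. By (3),
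$$\mathrm{Reg}_n(\theta)+\mathrm{Reg}_n(\theta+h)\ge\frac{1-nh}{2}\ge\frac14 .$$
The left intervals have total length $2^{-e}/2$, so $R(n)\ge2^{-e}/8$.

Now suppose $R(n)\le r(n)$ for a computable rational sequence $r(n)\to0$. Given $e$, search for an $n$ with $r(n)<2^{-e}/8$. Machine $e$ then either halts in fewer than $n$ steps or never halts. This decides the halting problem, a contradiction. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5

Statement 1 trivially implies statement 2. Assume statement 2, and realize a given $\mathbf\Sigma^1_{k-2}$ set $E$ by Theorem 2. By (3), $\mathbf 1_E$ is the almost-everywhere limit of the continuous functions $p_n$. So $E$ is measurable, which is statement 3.

Now assume statement 3, and fix a family of $k$-level games.

**Complexity of backward induction.** The map $(\theta,x)\mapsto\mu^\theta(x)$ is Borel in $\theta$ and continuous in $x$, so it is jointly Borel. Write $(f_1,\dots,f_k)=(\mu_k,-\mu_{k-1},\dots,-\mu_1)$. By compactness, the coordinates of the lexicographic maximum over $X_k$ satisfy
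$$m_i=\lim_{\lambda\to\infty}\ \max_{x_k\in X_k}\Big(f_i-\lambda\sum_{l<i}|f_l-m_l|\Big).$$
Each maximum equals a supremum over a fixed countable dense subset of $X_k$. By induction on $i$, all the $m_i$ are Borel. Thus $V_{k-1}$, as a function of $\theta$ and the actions, is Borel and has a $\mathbf\Sigma^1_1$ graph.

Suppose $V_j$ has a $\mathbf\Sigma^1_r$ graph. The condition that some action of player $j$ attains a vector $w$ is $\mathbf\Sigma^1_r$. So is the condition that some action attains a vector she strictly prefers to $w$. The graph of $V_{j-1}$ is a projection of the set where the first condition holds and the second fails, so it is $\mathbf\Sigma^1_{r+1}$. It follows that $V_2$ has a $\mathbf\Sigma^1_{k-2}$ graph.

**Measurability of $\phi_0$.** One more application of this induction would lose a level, so we treat the last step differently. Fix $a\in X_1$. The set
$$Z=\{(\theta,w_1,w_2):V_2^\theta(a,x_2)=(w_1,w_2)\text{ for some }x_2\}$$
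is $\mathbf\Sigma^1_{k-2}$. Let $m(\theta)$ be the largest $w_2$ in its section at $\theta$, which exists by well-posedness. Each set $\{m>c\}$ is $\mathbf\Sigma^1_{k-2}$, so $m$ is measurable. It therefore agrees almost everywhere with a Borel function $\tilde m$. Now
$$\phi_0^\theta(a)<c\iff\exists w_1<c:\ (\theta,w_1,m(\theta))\in Z.$$
Replacing $m$ by $\tilde m$ changes this set of parameters by a null set, and makes it $\mathbf\Sigma^1_{k-2}$. Hence $\theta\mapsto\phi_0^\theta(a)$ is measurable.

**The learner.** Let $Y(\theta)\in[0,1]^{\mathbb N}$ list the mean rewards on a countable dense set of profiles. This Borel map determines $\mu^\theta$, so $\phi_0^\theta(a)=g_a(Y(\theta))$ for some function $g_a$. Let $\nu$ be the law of $Y(\theta)$ for uniform $\theta$.

Choose a Borel set $B$ of full measure on which $\theta\mapsto\phi_0^\theta(a)$ is Borel for every $a$. The sets $Y(B)$ and
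$$Y(B)\cap\{g_a<c\}=Y\big(\{\theta\in B:\phi_0^\theta(a)<c\}\big)$$
are analytic, and $\nu(Y(B))=1$. So $g_a$ is $\nu$-measurable. Continuous functions of finitely many coordinates are dense in $L^1(\nu)$. Passing to a subsequence, we obtain such functions $g_{a,l}$ with $g_{a,l}\to g_a$ almost everywhere for $\nu$.

Each $g_{a,l}$ is uniformly continuous, and $X_1$ is finite. Hence there are increasing integers $n_l$ such that plugging in empirical means from $n_l$ queries gives estimates with
$$\mathbb E\max_a|\hat g_{a,l}-g_{a,l}(Y(\theta))|\le1/l\qquad\text{for every }\theta.$$
Given $n\ge n_1$, take the largest $l$ with $n_l\le n$, and output an action maximizing $\hat g_{a,l}$. Then
$$\mathrm{Reg}_n(\theta)\le\frac2l+2\max_a|g_{a,l}(Y(\theta))-\phi_0^\theta(a)|,$$
which tends to zero for almost every $\theta$. This proves statement 1. ∎

### C.2 Proof of Theorem 6

For irrational $\theta\in[0,1]$, let $\alpha(\theta)$ and $\beta(\theta)$ be the sequences of its odd-indexed and even-indexed binary digits. Define
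$$E=\{\theta\notin\mathbb Q:\ \alpha(\theta),\beta(\theta)\text{ are constructible and }\alpha(\theta)<_L\beta(\theta)\}.$$
By (S1), a fixed effective $\Sigma^1_2$ formula defines $E$. Apply Theorem 3 with $k=4$ to this formula. The result is one finite game, and ZFC proves that it realizes the set the formula defines.

Part (a) follows from (S2) and Theorem 5.

For part (b), assume $V=L$. We use Sierpiński's classical argument. Up to null sets, the map $\theta\mapsto(\alpha,\beta)$ identifies Lebesgue measure with the product of two fair-coin measures. For each $\beta$, only countably many $\alpha$ satisfy $\alpha<_L\beta$. For each $\alpha$, only countably many $\beta$ fail to satisfy it. By Fubini's theorem, every measurable subset of $E$ is null, and so is every measurable subset of its complement.

Suppose a learner is consistent throughout a measurable set $B$. By (3), $B$ is the union of
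$$B\cap\{p_n\to1\}\subseteq E\qquad\text{and}\qquad B\cap\{p_n\to0\}\subseteq[0,1]\setminus E.$$
Both sets are measurable, because the $p_n$ are continuous. Both are therefore null, and so is $B$. ∎
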